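# Ward's Method and Average-Linkage Reduce to Closest Pair: (1+ε)-Approximate Euclidean Hierarchical Clustering Beyond Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate agglomerative clustering of $n$ points in $\mathbb R^d$ is at least as hard as approximate closest pair. The known subquadratic algorithms use a stronger primitive, dynamic nearest neighbor search. For approximation factor $1+\varepsilon$ they take time $n^{2-\Theta(\varepsilon)}$, whereas closest pair can be solved in time $n^{2-\widetilde\Omega(\varepsilon^{1/3})}$.

We close this gap for Ward's method and average-linkage, up to absolute constant factors in $\varepsilon$ and in the saving over quadratic time. Fix $\varepsilon\in(0,1]$. Any algorithm for $(1+\varepsilon/C)$-approximate Euclidean closest pair with running time $\widetilde O(dn^{2-\delta})$ yields randomized $(1+\varepsilon)$-approximations of both methods in time $\widetilde O(dn^{2-\delta/C})$. Here $C$ is an absolute constant, and $\widetilde O$ hides factors polylogarithmic in $n$ and the aspect ratio. In particular, both methods can be approximated in time $\widetilde O(dn^{2-\widetilde\Omega(\varepsilon^{1/3})})$. The reductions need only the static, monochromatic closest pair problem. Single-linkage, in contrast, is equivalent in the same sense to the bichromatic problem.

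## 1 Introduction

A hierarchical clustering arranges $n$ points at the leaves of a binary tree. The standard way to build one is agglomerative: start from singletons, and repeatedly merge the pair of clusters of smallest *value*. In Single-Linkage the value of $A,B$ is their minimum distance. In Average-Linkage and in Ward's method it is, respectively,

$$\operatorname{avg}(A,B)=\frac1{|A||B|}\sum_{x\in A,\,y\in B}\|x-y\|,\qquad D(A,B)=\frac{|A||B|}{|A|+|B|}\,\|\mu_A-\mu_B\|^2,$$

where $\mu_A$ is the centroid of $A$.

The first merge of each method is a closest pair of points, so in high dimension exact algorithms are unlikely to beat quadratic time [12]. Abboud, Cohen-Addad and Houdrouge [1] therefore studied *$\gamma$-approximations*. These are sequences of $n-1$ merges in which each merge has value at most $\gamma$ times the smallest value available at that moment. They asked whether approximate clustering enjoys the same speed-up as approximate closest pair, and they gave algorithms that perform $\widetilde O(n)$ operations on a dynamic approximate nearest neighbor data structure.

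This transfers the speed-up that comes from hashing, which for $\gamma=1+\varepsilon$ gives time $n^{2-\Theta(\varepsilon)}$ (see [3]). But hashing is not the fastest way to find a closest pair. Using matrix multiplication, Valiant [17] obtained $n^{2-\Omega(\sqrt\varepsilon)}$, and Alman, Chan and Williams [2] obtained $n^{2-\widetilde\Omega(\varepsilon^{1/3})}$. These algorithms need all their points in advance, whereas an agglomerative algorithm learns its next query only after performing a merge. Is the whole sequence of $n-1$ dependent merges harder to compute than the first one?

### 1.1 Our Contribution

We show that it is not, up to constant factors in the parameters.

Throughout, pairwise distances lie in $[1,\Delta]$ and $\varepsilon\in(0,1]$ is fixed. Algorithms are Monte Carlo and run on a real RAM with Gaussian samples. The notation $\widetilde O$ hides factors polynomial in $\log(n\Delta)$ and constants depending on $\varepsilon$. A problem *has saving* $\delta\in(0,1]$ if it can be solved in time $\widetilde O(dn^{2-\delta})$. The problem $(1+\varepsilon)$-CP asks for two of $n$ given points whose Euclidean distance is at most $1+\varepsilon$ times the minimum.

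**Theorem 1.1.** *If $(1+\varepsilon/40000)$-CP has saving $\delta$, then a $(1+\varepsilon)$-approximation of Ward's method can be computed, with high probability, in time $\widetilde O(dn^{2-\delta/72})$.*

**Theorem 1.2.** *If $(1+\varepsilon/60)$-CP has saving $\delta$, then a $(1+\varepsilon)$-approximation of Average-Linkage can be computed, with high probability, in time $\widetilde O(nd+n^{2-\delta/4})$.*

Let $\delta_\Pi(\varepsilon)$ be the supremum of the savings of the $(1+\varepsilon)$-approximate version of a problem $\Pi$. Reading off the first merge gives the converse reductions, and hence an equivalence.

**Corollary 1.3.** *If $\Pi$ is Ward's method or Average-Linkage, then*
$$\tfrac1{72}\,\delta_{\rm CP}(\varepsilon/40000)\ \le\ \delta_\Pi(\varepsilon)\ \le\ \delta_{\rm CP}(\varepsilon).$$

Theorem 1.5 of [2] takes $n$ red and $n$ blue points with integer coordinates below $U$. It finds a $(1+\varepsilon)$-approximate nearest blue neighbor of each red point in randomized time $(dn+n^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))})\operatorname{polylog}(nU)$. After rounding, and coloring the points by each bit of their indices in turn, this solves CP.

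**Corollary 1.4.** *For fixed $\varepsilon\le1/2$, $(1+\varepsilon)$-approximations of Ward's method and of Average-Linkage can be computed, with high probability, in time $\widetilde O\big(dn^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}\big)$.*

For small $\varepsilon$ and $d=n^{o(1)}$ this improves on $n^{2-\Theta(\varepsilon)}$, the best published bound we know for either method.

A simple companion result treats the third method. Let BCP be the bichromatic version of CP, in which the pair must consist of a red and a blue point.

**Proposition 1.5.** *For Single-Linkage, $\delta_{\rm SL}(\varepsilon)\ge\frac12\delta_{\rm BCP}(\varepsilon/3)$ and $\delta_{\rm BCP}(\varepsilon)\ge\frac12\delta_{\rm SL}(\varepsilon/500)$.*

Most of the work is in Theorem 1.1. A static algorithm can find a maximal matching of nearly best pairs, and we would like to merge them all. But an approximate Ward merge can create a pair that is better than all earlier ones. After a few matchings, the minimum has fallen so far that the merges we intended are no longer allowed. Repairing this takes further merges, which lower the minimum again. Moreover, one cluster may absorb many small ones, and a matching lets it absorb only one.

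We organize the repairs as a recursion on cluster size. While clusters of size about $s$ are being absorbed, those of size about $2^js$ act, and are repaired, at a frequency proportional to $2^j$. A potential argument shows that this schedule finishes after a constant number of periods. A charging argument shows that no size class deteriorates much between two of its repairs. The recursion up to size $S$ then has only $S^{O(1)}$ calls, *with an exponent independent of $\varepsilon$*. Clusters larger than $S=n^{\Theta(\delta)}$ are few enough for brute force.

### 1.2 Related Works

The closest work is [1], from which we take geometric merge thresholds, size classes, and lazy updating of a cluster's summary. Later reductions to nearest neighbor data structures cover Average-Linkage in general metrics [14] and centroid linkage [4]. Eppstein [10] reduced agglomerative clustering to *dynamic* closest pair.

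Approximate Average-Linkage on explicit graphs has near-linear and parallel algorithms [8, 9], and Section 3 uses their device of letting a cluster absorb others until it has grown by a small factor. The exact graph problem is conditionally harder [6]. Bateni et al. [5] batch approximate Ward merges in low dimension by packing arguments. They point out the loss of monotonicity described above, and Lemma 2.1(a) is their weak reducibility property.

Our theorems have the same form as that of Beretta, Cohen-Addad, Jayaram and Waingarten [7], who reduce Earth Mover's Distance to BCP using multiplicative weights. The block decomposition in Lemma 2.2 is a standard tool of fine-grained complexity [18]. The first half of Proposition 1.5 is the usual route to approximate minimum spanning trees (compare [2]).

### 1.3 On our Notion of Equivalence

Our reductions lose constant factors, so they describe the complexity as $\varepsilon\to0$. They do not improve the bounds of [1] for large $\gamma$. The constants are not optimized, and we make no claim of practicality.

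It matters that the oracle is monochromatic. Rubinstein [16] proved that $\delta_{\rm BCP}(\varepsilon)\to0$ as $\varepsilon\to0$ under the randomized Strong Exponential Time Hypothesis. By Proposition 1.5, the same holds for Single-Linkage. For CP with constant $\varepsilon$, the best conditional lower bound we know has exponent approaching $3/2$ [12]. By Corollary 1.3, a lower bound like Rubinstein's holds for all three of CP, Ward's method and Average-Linkage, or for none of them. Also, since CP reduces to Single-Linkage, so do the other two methods, although Single-Linkage is usually regarded as the easiest.

## 2 A Reduction for Ward's Method

### 2.1 Preliminaries

We write $a,b,c$ for the sizes of disjoint clusters $A,B,C$. The Lance–Williams formula [13] says that, for every real $f$,

$$(a+b+c)\big(D(A\cup B,C)-f\big)=(a+c)\big(D(A,C)-f\big)+(b+c)\big(D(B,C)-f\big)-c\big(D(A,B)-f\big).\tag1$$

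We use three consequences. All proofs are in the appendix.

**Lemma 2.1.** *Let $g\ge0$.*

*(a) If $D(A,B)\le D(B,C)$, then $D(A\cup B,C)\ge\min\{D(A,C),D(B,C)\}$.*

*(b) Suppose that $Z$ is assembled from $A_1,\dots,A_k$ by merges of value at most $f+g$, and that $D(A_i,C)\ge f$ for all $i$. Then*
$$D(Z,C)\ge f-g\,\frac{(k-1)c}{|Z|+c}.$$

*(c) Suppose that all pairs in a family of clusters have value at least $f$. If disjoint pairs of value at most $f+g$ are merged one by one, then all values in the family stay at least $f-3g$.*

### 2.2 Finding Many Nearly Best Pairs

The closest pair algorithm is used only through the following procedure, which we call a *sweep*.

**Lemma 2.2.** *Let $(1+\xi)$-CP have saving $\delta$, where $\xi\le1/10$. Suppose we are given $r>0$ and at most $n$ items $(x_i,w_i)\in\mathbb R^{d'}\times\mathbb R_{\ge0}$ such that*
$$q(i,j)=\|x_i-x_j\|^2+w_i+w_j$$
*lies in $[r/4,(n\Delta)^{O(1)}r]$ for $i\neq j$. All items are initially alive.*

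*There is a procedure that reports, one at a time, pairs of alive items with $q\le(1+5\xi)r$. After each report the caller must kill at least one of the two items. The procedure takes time $\widetilde O(nd'+n^{2-\delta/2})$, and with high probability all pairs alive at the end have $q>r$.*

In this section $\eta=\varepsilon/1000$ and $\xi=\eta/40$. For a power of two $s$, *class $s$* consists of the current clusters with size in $[s,2s)$. We write $\mathcal F_s$ for the family of current clusters of size at least $s$.

**Lemma 2.3.** *Let $X$ be a subset of class $s$ and let $\ell\ge n^{-O(1)}$. Each of the following takes one sweep.*

- *$\mathrm{Match}(X,\ell)$ finds a matching in $X$ with values at most $(1+\eta)\ell$, such that any two unmatched clusters have value more than $\ell$.*
- *Let $Y\subseteq\mathcal F_{2s}$. Suppose that values inside $X$ are at least $(1+3\eta)\ell$, and values inside $Y$ are at least $(1-\eta)\ell$. Then $\mathrm{Match}(X,Y,\ell)$ finds a matching between $X$ and $Y$ with values at most $(1+\eta)\ell$, such that $D(A,B)>\ell$ for all unmatched $A\in X$ and $B\in Y$.*

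The two hypotheses in the second item are what allow a monochromatic algorithm to answer a bipartite question.

### 2.3 The Main Algorithm

Let $S\ge2$ be a power of two of order $n^{\delta/72}$, and let $M=S^{18}$. There are two mutually recursive procedures, both acting on the current clustering.

$\mathrm{Lift}(s,v)$ calls $\mathrm{Raise}(s,v(1+\eta)^{-j})$ for $j=1000,999,\dots,0$.

If $s\ge S$, then $\mathrm{Raise}(s,v)$ repeatedly merges the exact best pair of $\mathcal F_s$ as long as its value is below $v$.

If $s<S$, then $\mathrm{Raise}(s,v)$ follows a schedule. Each class $z\in\{2s,4s,\dots,Ms\}$ has *period* $p_z=Ms/z$, and is *due* at the multiples of $p_z$. Let $z(\tau)$ be the smallest class due at time $\tau$. The classes due at time $\tau$ are then exactly $z(\tau),2z(\tau),\dots,Ms$. Put
$$u=\frac{v}{1+3\eta},\qquad u'=\frac{u}{1+\eta},$$
and let $X$ denote class $s$, which only shrinks during the call.

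1. Merge the pairs of $\mathrm{Match}(X,v)$.
2. Call $\mathrm{Lift}(2s,u')$.
3. For $\tau=1,\dots,26M$:
   - (a) For each due class $Y$ in turn, compute $\mathrm{Match}(X',Y,u)$, where $X'$ is the part of $X$ not yet matched.
   - (b) Merge all the matched pairs.
   - (c) Call $\mathrm{Lift}(z(\tau),u')$.
4. For each $C\in X$ in turn, find by brute force the $Z\in\mathcal F_{2Ms}$ minimizing $D(Z,C)$. If it exists and $D(Z,C)<u$, merge $Z$ and $C$.
5. Call $\mathrm{Lift}(2s,v)$.

The algorithm calls $\mathrm{Raise}(1,\frac12(1+\eta)^i)$ for $i=0,1,\dots$ until one cluster remains.

**Invariant 2.4.** *Suppose that all values in $\mathcal F_s$ are at least $(1-8\eta)v$ when $\mathrm{Raise}(s,v)$ is called, and that all sweeps succeed. Then:*

*(i) The call merges only members of $\mathcal F_s$. Each merge has value at most $(1+\eta)v$, and at most $1+\varepsilon$ times the smallest value in $\mathcal F_s$ at that moment.*

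*(ii) On return, all values in $\mathcal F_s$ are at least $(1-7\eta)v$. Values between two members of $\mathcal F_s$ in the same class are at least $v$.*

## 3 A Reduction for Average-Linkage

### 3.1 Preliminaries

In this section $\eta=\varepsilon/12$ and $\xi=\eta/5$. Since $\operatorname{avg}(A\cup B,C)$ is a convex combination of $\operatorname{avg}(A,C)$ and $\operatorname{avg}(B,C)$, no merge lowers the smallest value. The function $\operatorname{avg}$ also satisfies the triangle inequality [1, Lemma 3.1].

The next lemma is an algorithmic form of the classical fact that the square root of the Euclidean metric is Euclidean.

**Lemma 3.1.** *In time $\widetilde O(nd)$ one can map the input points by some $\psi$ into dimension $\widetilde O(1)$ so that, with high probability, all pairs satisfy*
$$\|x-y\|\le\|\psi(x)-\psi(y)\|^2\le(1+\eta)\|x-y\|.$$

For a set $K$ of input points, let $x_K$ be the mean of $\psi$ over $K$, and let $w_K$ be the mean of $\|\psi-x_K\|^2$. For disjoint $K,K'$, the quantity $q(K,K')=\|x_K-x_{K'}\|^2+w_K+w_{K'}$ is the mean of $\|\psi(x)-\psi(y)\|^2$ over $K\times K'$. Hence

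$$\operatorname{avg}(K,K')\le q(K,K')\le(1+\eta)\operatorname{avg}(K,K').\tag2$$

This holds for all disjoint sets simultaneously, so the sets may be chosen adaptively.

### 3.2 The Algorithm

Each cluster $Z$ either is *stale* or has a *core* $K\subseteq Z$ with $|Z|\le(1+\eta)|K|$. Only clusters with cores are merged. The union keeps the larger of the two cores if that core still satisfies the size condition, and otherwise it becomes stale. A core that is not kept is killed.

There is one phase for each $v=1,1+\eta,(1+\eta)^2,\dots$, until one cluster remains. With $r=(1+\eta)^4v$, a phase is as follows.

1. Make every cluster its own core. Run a sweep on the cores with threshold $r$, merging the clusters of each reported pair.
2. If this sweep made at least $n^{1-\delta/4}$ merges, return to Step 1.
3. While some cluster $Z$ is stale, make it its own core and *scan* the other cores. Whenever one of them has $q\le r$ with this core, merge the two clusters. Stop the scan if this core is killed.

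**Invariant 3.2.** *When the phase for $v$ begins, all values are at least $v$. Every merge in the phase has value at most $(1+\varepsilon)v$.*

## A Missing Proofs

Every randomized subroutine uses fresh randomness and is amplified to failure probability $(n\Delta)^{-C}$ for a large constant $C$. For CP and BCP we do this by keeping the best of $O(\log(n\Delta))$ answers. By a union bound, we may assume that no subroutine fails.

### A.1 Proofs of the basic lemmas

*Proof of Lemma 2.1.* For (a), take $f=0$ in (1). The right side is at least $(a+c)D(A,C)+bD(B,C)$.

For (b), apply (1) to each of the $k-1$ merges. This gives
$$(|Z|+c)(D(Z,C)-f)\ \ge\ \sum_i(|A_i|+c)(D(A_i,C)-f)-(k-1)cg\ \ge\ -(k-1)cg.$$

For (c), part (b) with $k=2$ shows that a new cluster has value at least $f-g$ with every original cluster disjoint from it. Applying (b) again, with $f-g$ and $2g$ in place of $f$ and $g$, shows that two new clusters have value at least $f-3g$. ∎

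*Proof of Lemma 2.2.* The numbers $q(i,j)$ are the squared distances between the vectors $(x_i,\sqrt{w_i}\,e_i)$, where the $e_i$ are orthonormal. A Gaussian projection to dimension $\widetilde O(1)$ preserves them within a factor $1\pm\xi$ [11]. It costs $\widetilde O(nd')$, since each vector has at most $d'+1$ nonzero entries. The projected points have aspect ratio $(n\Delta)^{O(1)}$.

Split the items into $O(\sqrt n)$ blocks of size $O(\sqrt n)$. For each pair of blocks, possibly equal, run CP on the projected alive items in their union, and evaluate $q$ on the answer. If $q\le(1+5\xi)r$, report the pair and repeat. Otherwise, or if fewer than two items are alive in the union, move to the next pair of blocks.

The answer's $q$ is within a factor $(1+\xi)^3/(1-\xi)\le1+5\xi$ of the minimum. So when we move on, all alive pairs in these blocks have $q>r$. Each call either kills an item or finishes a pair of blocks. There are therefore $O(n)$ calls, each costing $\widetilde O(d'+n^{1-\delta/2})$. ∎

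*Proof of Lemma 2.3.* Put $x_A=\mu_A$, $w_A=\ell(2/s-1/a)$ and $r=4\ell/s$. Then
$$q(A,B)=r+(D(A,B)-\ell)\Big(\frac1a+\frac1b\Big),\qquad(1+5\xi)r=r+\frac{\eta\ell}{2s}.$$
Run a sweep, killing both members of each reported pair. If $A\in X$, then $1/a+1/b>1/(2s)$, so a reported pair containing $A$ has $D\le(1+\eta)\ell$. Surviving pairs have $q>r$, that is, $D>\ell$. This proves the first item.

For the second item, decrease the weights in $X$ by $\eta\ell/s$ and increase those in $Y$ by $\eta\ell/s$. This does not change $q$ on $X\times Y$. A pair inside $X$ has $1/a+1/b>1/s$, so its $q$ is at least $r+(3-2)\eta\ell/s$. A pair inside $Y$ has $1/a+1/b\le1/s$, so its $q$ is at least $r+(2-1)\eta\ell/s$. Neither kind of pair can be reported, and the previous argument applies to $X\times Y$.

In both cases every weight is at least $r/8$ and $q\le(n\Delta)^{O(1)}r$, as Lemma 2.2 requires. ∎

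### A.2 Correctness for Ward's method

We prove Invariant 2.4 by downward induction on $s$. It is immediate for $s\ge S$. Since $\eta\le1/1000$, we have

$$(1+1000\eta)(1-430\eta)\ge1+\eta.\tag3$$

We first note that, once the invariant is known for a size $z$, the following holds.

> (L) If all values in $\mathcal F_z$ are at least $(1-430\eta)\ell$, then $\mathrm{Lift}(z,\ell)$ satisfies (i) and (ii) with parameters $z,\ell$.

Indeed, its first level is at most $\ell/(1+1000\eta)\le(1-430\eta)\ell$. Each call then establishes the hypothesis of the next, because $1-7\eta\ge(1-8\eta)(1+\eta)$.

Now let $s<S$, and rescale so that $v=1$. Then $u\ge1-3\eta$ and $u'\ge1-4\eta$. We regard Step 2 as iteration $\tau=0$, at which all scheduled classes are due.

We follow the call in time order. Claims 1 and 2 hold up to any moment at which all calls to Lift and Match made so far have met their hypotheses. Claim 3 uses them to show that the next call does too. Up to such a moment, all merges have value at most $1+\eta$. Also, by (L), at the end of iteration $\tau$,

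$$\text{values in }\mathcal F_{z(\tau)}\text{ are at least }1-11\eta,\text{ and at least }u'\text{ within a class.}\tag4$$

We will use one more observation. If a class $y$ is not due at time $\tau$, then $z(\tau)\ge2y$. That iteration merges only members of $X\cup\mathcal F_{2y}$ and creates only members of $\mathcal F_{2y}$. Hence *a scheduled class does not change between two consecutive iterations at which it is due*.

**Claim 1.** *Every pair in $\mathcal F_s$ with a member in $X$ has value at least $1-26\eta$.*

*Proof.* Any $C\in X$ was present at the start of the call, and $c<2s$. Any other $Z\in\mathcal F_s$ is assembled from at most $|Z|/s$ clusters present at the start. Lemma 2.1(b) with $f=1-8\eta$ and $g=9\eta$ gives $D(Z,C)\ge f-2g$. ∎

**Claim 2.** *Throughout an iteration at which the scheduled class $y$ is not due, every pair whose smaller member is in class $y$ has value at least $1-107\eta$.*

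*Proof.* Let the pair be $C,Z$, with $C$ in class $y$. Let $\tau_0$ be the last time at which $y$ was due. The current iteration is earlier than $\tau_0+p_y$, and $C$ was present at the end of iteration $\tau_0$. If $Z$ is also in class $y$, then (4) suffices.

Otherwise, $Z$ is assembled from clusters present at the end of iteration $\tau_0$: say $k_1$ members of $\mathcal F_{2y}$ and $k_2$ members of $X$. Clearly $k_1\le|Z|/(2y)$.

Each of the $k_2$ members of $X$ was absorbed in Step 3(b) by some cluster $A\subseteq Z$ in a due class $z\ge2y$. For this absorption, charge $1/z=p_z/(Ms)$ to every point of $A$. These charges add up to at least 1.

Fix a point of $Z$. It is charged at most once per iteration, and its class never decreases. Suppose it is charged at time $\tau$ while in class $z$. Then $p_z$ divides $\tau$. It also divides the time of the point's previous charge, or $\tau_0$ if there is none. So at least $p_z$ time units separate the two. The point's total charge is therefore less than $p_y/(Ms)=1/y$. It follows that $k_2\le|Z|/y$.

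Since $c<2y$, we get $(k_1+k_2)c/|Z|\le3$. By (4) and Claim 1, each constituent of $Z$ has value at least $f=1-26\eta$ with $C$. Lemma 2.1(b) with $g=27\eta$ gives $D(Z,C)\ge f-3g=1-107\eta$. ∎

**Claim 3.** *In Steps 1–3, all calls to Match and Lift meet their hypotheses, and all merges satisfy (i). At the end of each iteration, all values in $\mathcal F_s$ are at least $1-107\eta$.*

*Proof.* During Step 1, values in $\mathcal F_s$ stay at least $1-35\eta$ by Lemma 2.1(c). So (L) applies in Step 2. From then on, values inside $X$ exceed $1=(1+3\eta)u$.

The bound $1-107\eta$ at the end of an iteration follows from Claim 1, Claim 2 or (4), according to the class of the smaller cluster. In the next iteration, each due class is unchanged since it was last due. By (4), its internal values are at least $u'\ge(1-\eta)u$. Thus Lemma 2.3 applies in Step 3(a).

The matched pairs are disjoint and have values at most $(1+\eta)u\le1$. By Lemma 2.1(c), values in $\mathcal F_s$ stay at least $1-428\eta$ during Step 3(b). So (L) applies in Step 3(c).

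By (3), a merge of value at most $1+\eta$ is within a factor $1+\varepsilon$ of any value that is at least $1-430\eta$. This proves (i) for Steps 1 and 3(b). A merge inside $\mathrm{Lift}(z,u')$ is within a factor $1+\varepsilon$ of all values in $\mathcal F_z$, by (L). All other values in $\mathcal F_s$ are at least $1-107\eta$ at that moment, by Claims 1 and 2. So this merge also satisfies (i). In particular, the approximation factor does not compound along the recursion. ∎

Next we show that $26M$ iterations are enough.

**Claim 4.** *After Step 3, $D(Z,C)\ge u$ for all $C\in X$ and all other $Z\in\mathcal F_s$ with $|Z|<2Ms$.*

*Proof.* This is already known for $Z\in X$. Define
$$\phi(Z,C)=(|Z|+c)\big(u-D(Z,C)\big).$$
For $Z\in\mathcal F_{2s}$, let $\Phi(Z)$ be the maximum of $0$ and of $\phi(Z,C)$ over $C\in X$. Shrinking $X$ cannot increase $\Phi$. We use three facts.

- Merges in Step 3(c) have value at most $(1+\eta)u'=u$. By (1) with $f=u$, they satisfy $\Phi(A\cup B)\le\Phi(A)+\Phi(B)$.
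- If $Z$ is in a due class and is not matched, then $\Phi(Z)=0$ after Step 3(b).
- Suppose $Z$ is matched to $B\in X$. Then $D(Z,B)\le(1+\eta)u$, while $D(B,C)\ge(1+3\eta)u$ for every other $C\in X$. By (1),
$$\phi(Z\cup B,C)\le\phi(Z,C)-3\eta u(b+c)+\eta uc\le\phi(Z,C)-4\eta s.$$

Let $h(\tau)=52\eta-2\eta\tau/M$, which is nonnegative for $\tau\le26M$. We show by induction that, at the end of iteration $\tau$, every $Z$ in a due class has $\Phi(Z)\le|Z|h(\tau)$. For $\tau=0$ this follows from Claim 1, since $|Z|+c\le2|Z|$.

Let $Z$ be in a due class $z$ at the start of iteration $\tau\ge1$. It was present at the end of iteration $\tau-p_z$. Since $|Z|<2z$,
$$\Phi(Z)\le|Z|h(\tau-p_z)=|Z|h(\tau)+2\eta s|Z|/z\le|Z|h(\tau)+4\eta s.$$
By the second and third facts, the cluster containing $Z$ after Step 3(b) has $\Phi\le|Z|h(\tau)$. Every cluster in a due class at the end of the iteration is a union of such clusters, formed in Step 3(c). The first fact completes the induction.

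At $\tau=26M$ all scheduled classes are due and $h(\tau)=0$. ∎

*Proof of Invariant 2.4.* It remains to consider Steps 4 and 5.

Suppose Step 4 merges $C$ with $Z$. By Claim 4, $Z$ is an exact best partner of $C$ in all of $\mathcal F_s$. Lemma 2.1(a) gives
$$D(Z\cup C,W)\ge\min\{D(Z,W),D(C,W)\}$$
for every other $W\in\mathcal F_s$. This has two consequences. First, all values in $\mathcal F_s$ stay at least $1-107\eta$, so these merges satisfy (i) and (L) applies in Step 5. Second, a member of $X$ that was examined and not merged keeps value at least $u$ with every other member of $\mathcal F_s$ until Step 4 ends.

The merges of Step 5 satisfy (i) by (L), Claim 1 and (3). Property (ii) holds inside $\mathcal F_{2s}$ by (L), and inside $X$ by Step 1. Finally, let $C\in X$ and $Z\in\mathcal F_{2s}$ on return. Step 5 assembled $Z$ from at most $|Z|/(2s)$ clusters, each of value at least $1-3\eta$ with $C$. Since $c<2s$, Lemma 2.1(b) with $g=4\eta$ gives $D(Z,C)\ge1-7\eta$. ∎

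### A.3 Running time analysis for Ward's method

*Proof of Theorem 1.1.* Initially all values are at least $1/2$, and each top-level call establishes the hypothesis of the next. Since $\mathcal F_1$ contains all clusters, (i) says that the output is a $(1+\varepsilon)$-approximation. Values never exceed $n\Delta^2$, so by (ii) there are $\widetilde O(1)$ top-level calls. Levels fall by at most a constant factor per layer of recursion, so they are at least $n^{-O(1)}$, as Lemma 2.3 requires.

Say that a call to Raise is *light* if its size parameter is below $S$. Let $N(s)$ be the number of light calls in the recursion tree of $\mathrm{Raise}(s,\cdot)$, so $N(s)=0$ for $s\ge S$. In a light call, class $2^js$ is due $26\cdot2^j$ times in Step 3. Including Steps 2 and 5, there are at most $27\cdot2^j$ calls to $\mathrm{Lift}(2^js,\cdot)$. Therefore
$$N(s)\le1+27\cdot1001\sum_{j\ge1}2^jN(2^js).$$
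Since $27027\sum_{j\ge1}2^{-16j}<1/2$, induction gives $N(s)\le(S/s)^{17}$.

Apart from its subcalls, a light call performs $\widetilde O(M)$ sweeps. Its Step 4 takes time $O(dn^2/M)$, because $|\mathcal F_{2Ms}|\le n/M$.

For the remaining calls we maintain, for each power of two $s$ with $S\le s\le n$, a priority queue of all pairs in $\mathcal F_s$. A merge made anywhere in the algorithm changes $O(n/S)$ entries of each queue. Over the entire run this costs $\widetilde O(dn^2/S)$. Beyond its merges, a call that is not light only inspects one queue, and each light call makes $O(M)$ such calls.

The total time is
$$\widetilde O\Big(S^{17}\big(Mdn^{2-\delta/2}+dn^2/M\big)+dn^2/S\Big)=\widetilde O\big(S^{35}dn^{2-\delta/2}+dn^2/S\big)=\widetilde O(dn^{2-\delta/72}).\qquad∎$$

### A.4 Proofs for Average-Linkage

*Proof of Lemma 3.1.* Let $m=O(\eta^{-2}\log(n\Delta))$, and draw standard Gaussian vectors $g_1,\dots,g_m$. Put $t_i(x)=\sqrt{\pi/2}\,\langle g_i,x\rangle/m$. By Gaussian concentration, with high probability all pairs satisfy
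$$\rho(x,y):=\sum_i|t_i(x)-t_i(y)|=(1\pm\eta/10)\|x-y\|.$$

For $i,j\le m$, let $W_{ij}$ be independent two-sided Brownian motions. Each can be sampled at the $n$ numbers $t_i(x)$ by sorting them and drawing Gaussian increments. Define $\psi_j(x)=m^{-1/2}\sum_iW_{ij}(t_i(x))$. Given the $g_i$, the coordinates of $\psi(x)-\psi(y)$ are independent centered Gaussians of variance $\rho(x,y)/m$. So with high probability $\|\psi(x)-\psi(y)\|^2=(1\pm\eta/10)\rho(x,y)$ for all pairs. Rescaling $\psi$ finishes the proof. ∎

*Proof of Invariant 3.2.* All values are initially at least 1. We first bound the merges of a phase, by induction on time.

Let $Z$ have core $K$. Then $Z$ arose from $K$ by absorbing clusters $B_1,B_2,\dots$ of total size at most $\eta|K|$. Each $B_i$ was merged, at value at most $2v$, with a superset of $K$ of size at most $(1+\eta)|K|$. Hence $\operatorname{avg}(B_i,K)\le2(1+\eta)v\le3v$. By the triangle inequality,
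$$\operatorname{avg}(Z,C)\le\operatorname{avg}(K,C)+3\eta v\quad\text{for every set }C.$$
Clusters $Z,Z'$ are merged only if their cores have $q\le(1+\eta)r$. Applying the last bound twice, and then (2), gives
$$\operatorname{avg}(Z,Z')\le(1+\eta)^5v+6\eta v\le(1+12\eta)v=(1+\varepsilon)v.$$

After the last sweep of the phase, and again after each scan, all surviving cores have pairwise $q>r$. When the phase ends, every cluster has a core. So any two clusters $Z,Z'$, with cores $K,K'$, satisfy
$$\operatorname{avg}(Z,Z')\ge\frac{\operatorname{avg}(K,K')}{(1+\eta)^2}>\frac r{(1+\eta)^3}=(1+\eta)v.$$
This is the lower bound needed by the next phase. ∎

*Proof of Theorem 1.2.* Merges never lower the smallest value, so Invariant 3.2 gives correctness. It also shows that there are $\widetilde O(1)$ phases, and that $q\ge v\ge r/4$ in every sweep.

Step 2 returns to Step 1 at most $n^{\delta/4}$ times in the whole run. The sweeps take place in dimension $\widetilde O(1)$, so together they cost $\widetilde O(n^{\delta/4}\cdot n^{2-\delta/2})$.

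Step 3 begins with fewer than $n^{1-\delta/4}$ stale clusters. A scan uses up one stale cluster and creates at most one, which is larger by a factor of more than $1+\eta$. Each initial stale cluster thus accounts for $O(\eta^{-1}\log n)$ scans. A scan costs $\widetilde O(n)$, including the computation of $x_Z$ and $w_Z$. With Lemma 3.1, the total time is $\widetilde O(nd+n^{2-\delta/4})$. ∎

### A.5 Proof for Single-Linkage

*Proof of Proposition 1.5.* Let $\eta=\varepsilon/3$, so that $(1+\eta)^2\le1+\varepsilon$. In both directions, split the points into $O(\sqrt n)$ blocks of size $O(\sqrt n)$.

*Single-Linkage from BCP.* Suppose all clusters are at distance at least $v$. For each pair of blocks, color their points by each bit of their current cluster names in turn, and run $(1+\eta)$-BCP. If this finds two points at distance at most $(1+\eta)^2v$, merge their clusters and repeat. After $\widetilde O(n)$ calls on $O(\sqrt n)$ points each, all clusters are at distance at least $(1+\eta)v$. Repeating this for $\widetilde O(1)$ values of $v$ proves the first inequality.

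*BCP from Single-Linkage.* We first distinguish red–blue distance at most 1 from red–blue distance at least $1+\eta$. Let $\kappa(t)=2-2e^{-t^2/2}$. This function is increasing and has $\kappa'\ge1$ on $[1,4/3]$, so $\kappa(1+\eta)\ge\kappa(1)+\eta$.

Following [15], draw $m=\widetilde O(1)$ standard Gaussian vectors and define the unit vectors
$$F(x)=m^{-1/2}\big(\cos\langle g_j,x\rangle,\ \sin\langle g_j,x\rangle\big)_{j\le m}.$$
By Hoeffding's inequality, with high probability $\|F(x)-F(y)\|^2=\kappa(\|x-y\|)\pm\eta/4$ for all pairs.

Let $\theta=16+\kappa(1)+\eta/2<17$. Map each red $x$ to $(F(x),2,0)$ and each blue $y$ to $(F(y),-2,0)$. Add the point $o=(0,0,\sqrt{\theta-5})$, which has squared distance $\theta$ from all the others.

Points of the same color are now within distance 2, and all other distances are at least 4. So a $(1+\varepsilon/500)$-approximation first forms three clusters: red, blue and $\{o\}$. The squared red–blue distance is at most $\theta-\eta/4$ in the first case and at least $\theta+\eta/4$ in the second. Either way, this distance differs from $\sqrt\theta$ by a factor of more than $1+\varepsilon/420$. Hence the next merge decides which case holds. The remaining slack lets us round to a polynomially fine grid and discard duplicates, which makes the aspect ratio polynomial.

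Run this test, amplified by majority vote, at each scale $(1+\eta)^i$ on each pair of blocks containing both colors. Take a pair of blocks accepted at the smallest scale and solve it by brute force. The result is within a factor $(1+\eta)^2$ of the optimum. We used $\widetilde O(n)$ Single-Linkage instances of size $O(\sqrt n)$, which proves the second inequality. ∎
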